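\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rank}_+}
\newcommand{\hgt}{\operatorname{ht}}

\title{The Size of Max-Sum Circuits and Linear Programs\\ for Property-Aware Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The collective inference framework of Gupta, Sarawagi and Diwan couples many Markov random fields (MRFs) through decomposable properties of their labelings. An MRF that takes part in $K$ properties with $R$ values each computes its exact messages by tracking $(R+2)^K$ joint values. We study how far the base of this exponential can be lowered, for fixed $R\ge2$ and up to factors polynomial in the size of the junction tree. We consider max-sum circuits and linear programs whose structure does not depend on the numerical potentials.

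Our first result is that the optimal base is exactly $R+2$ in both models. For every $\epsilon>0$, some three-label chains of length $O(K^2)$ need exact linear programs of size $(R+2-\epsilon)^K$, while circuits of base $R+2+\epsilon$ exist on every junction tree.

Our second result is that properties which seldom repeat are much cheaper. If each property fires at most $d\ge2$ times in every labeling, the optimal base is $(R+1)^{1-2^{1-d}}$ up to a factor of $3$. If each property can fire at only two fixed cliques, it is exactly $\sqrt{R+1}$. The lower bounds need no complexity assumption. As a step towards them, we show that on any fixed graph of treewidth $k\ge2$, the smallest exact linear program for pairwise MRFs with $N$ labels has size $\Theta(N^{k+1})$.
\end{abstract}

\section{Introduction}

Information extraction systems commonly label each record with a chain-shaped or tree-shaped MRF. Records from one source tend to share a style, and labeling them jointly can exploit this. Gupta, Sarawagi and Diwan~\cite{gsd09,gsd10} express a style through \emph{decomposable properties}. Such a property may fire with some value at each clique of an MRF. Its value on a whole labeling is $\emptyset$ if it never fires, $u$ if all its firings equal $u$, and $\bot$ if two firings conflict. Inference passes messages between the MRFs and potentials that reward agreement on these values.

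\medskip
\noindent\textbf{Example:} In a bibliographic record, one property of~\cite{gsd09} reports the token in front of the title. It fires wherever the labeling starts a title. Most plausible labelings fire it once, and a labeling that splits the title in two fires it twice. Its range is a set of tokens and can be large.
\medskip

The cost of the framework grows quickly with the number $K$ of properties. If each has $R$ values, the exact recursion of~\cite[Section 5.1.1]{gsd09} keeps $(R+2)^K$ entries per separator labeling. Merging two branches of a tree goes over pairs of entries, which squares this number. Its authors therefore aim at small $K$. They also observe that the overhead disappears when properties do not repeat, because the incoming messages can then be absorbed locally.

This leaves two questions. Is the full table of joint values necessary? And what is the cost between the two extremes, when properties repeat only a few times?

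\subsection*{Contributions}

We study both questions for max-sum circuits and for linear programs (LPs). Circuits cover dynamic programs with any fixed schedule and any auxiliary states. LPs are at least as powerful. We prove our upper bounds for circuits and our lower bounds for LPs, so each bound holds in both models. Table~\ref{tab:results} lists the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{0.37\textwidth}|c|c|c}
\hline
\textbf{Firings of each property} & \textbf{Lower bound} & \textbf{Upper bound} & \textbf{Theorems}\\
\hline
Unrestricted & $R+2$ & $R+2$ & \ref{th:lowgen}, \ref{th:upgen}\\
At most $d$ per labeling & $(R+1)^{\gamma_d}$ & $3(R+1)^{\gamma_d}$ & \ref{th:lowd}, \ref{th:upd}\\
Only at $d$ fixed cliques & $(R+1)^{\gamma_d}$ & $(R+2)^{\gamma_d}$ & \ref{th:lowd}, \ref{th:upscope}\\
Only at two fixed cliques & $\sqrt{R+1}$ & $\sqrt{R+1}$ & \ref{th:lowd}, \ref{th:upscope}\\
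\hline
\end{tabular}
\caption{\label{tab:results}The optimal base of the exponential in $K$ (Definition~\ref{def:base}), for fixed $R,d\ge2$. Here $\gamma_d=1-2^{1-d}$. The recursion of~\cite{gsd09} gives $R+2$ on chains and $(R+2)^2$ on trees.}
\end{table}

Our first contribution is the exact base for unrestricted properties. On chains the base of~\cite{gsd09} cannot be improved, and each of the two special values $\emptyset$ and $\bot$ costs as much as an ordinary value. On trees the squaring can be avoided. Later work also attaches global statistics to junction tree messages~\cite{bauer}, but we know of no earlier lower bound for property-aware messages.

Our second contribution is the exponent $\gamma_d$. With two firings per property, the dependence on $R$ drops to its square root. With three it drops to the power $3/4$, and no better power is possible for any $d$. The same powers of $R$ are needed by LPs that only approximate nonnegative energies within a constant factor (Theorem~\ref{th:approx}).

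These results need LP lower bounds that lose no constant factor in the exponent. The bound of $1.5^t$ for $t$ binary variables~\cite{kw} would give only about $(R+2)^{0.585K}$ here. The general lifting theorems for LPs~\cite{clrs,kmr} also lose such a factor. We prove two bounds without this loss, Claim~\ref{cl:disj} and Theorem~\ref{th:lift}, and credit their ingredients where they are used.

Bounds of this shape are often derived from the Strong Exponential Time Hypothesis. That hypothesis has recently been reported false; see the overview in~\cite{refute}. Our bounds assume no hypothesis, but they apply only to the two stated models. They do not cover algebraic algorithms, or methods such as beam search that choose their states after seeing the potentials.

\subsection*{Outline}

Section~\ref{sec:model} defines the problem and the two models. Section~\ref{sec:upper} presents the algorithms. Section~\ref{sec:lower} proves the lower bounds, starting with the easier unrestricted case. Section~\ref{sec:concl} concludes.

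\section{Property-Aware Messages}
\label{sec:model}

\subsection{Instances and Decomposable Properties}

Fix $R\ge2$ and let $\V=[R]\cup\{\emptyset,\bot\}$, where $[R]=\{1,\dots,R\}$. Order $\V$ by $\emptyset<u<\bot$ for $u\in[R]$, with the elements of $[R]$ incomparable. We write $\vee$ for the least upper bound and apply it to vectors coordinatewise. The \emph{height} is given by $\hgt(\emptyset)=0$, $\hgt(u)=1$ and $\hgt(\bot)=2$. It is strictly increasing.

\begin{definition}
An \emph{instance} consists of a junction tree with $n$ cliques, a list of at most $m$ allowed local labelings $y_c$ for each clique $c$, and $K$ properties. A property $p$ specifies values $p(y_c,c)\in[R]\cup\{\emptyset\}$, and it \emph{fires} at $c$ when this value is not $\emptyset$. A \emph{labeling} $y$ picks an allowed $y_c$ for every $c$ so that adjacent cliques agree on their separator. We assume that a labeling exists, and put $p(y)=\bigvee_c p(y_c,c)$.
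\end{definition}

An instance has \emph{multiplicity} $d$ if every labeling fires every property at most $d$ times. It has \emph{scope} $d$ if every property has at most $d$ cliques at which it can fire at all. Scope $d$ implies multiplicity $d$. The property in our example has unbounded scope, but it has multiplicity $2$ if the model allows at most two titles. A property that reports the label of a word with $d$ occurrences has scope $d$.

Given clique potentials $\phi_c$ and incoming messages $\mu_p$, the score of $y$ is
\[
F(y)=\sum_c\phi_c(y_c)+\sum_p\mu_p(p(y))=\langle\theta,z(y)\rangle .
\]
Here $\theta$ lists all the numbers $\phi_c(y_c)$ and $\mu_p(u)$, and $z(y)$ is the corresponding $0/1$ indicator vector.

Entry $v$ of the outgoing message to $p$ equals $\max_yF(y)$ once we set $\mu_p(v)=0$ and $\mu_p(u)=-\infty$ for $u\ne v$. Conversely, one outgoing message vector yields $\max_yF(y)$ in $O(R)$ further operations. So it suffices to study $\max_yF(y)$.

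\subsection{Circuits and Linear Programs}

A \emph{max-sum circuit} for an instance has the entries of $\theta$ and the constant $0$ as inputs. Each gate returns the maximum or the sum of two earlier values, and the output must equal $\max_yF(y)$ for all real $\theta$. The size of the circuit is its number of gates.

A \emph{relaxation} of size $s$ is a polyhedron $Q$, given by $s$ inequalities and any number of equations, together with an affine map $\pi$ such that $\pi(Q)$ contains every $z(y)$. It is an \emph{exact LP} if $\pi(Q)$ is the convex hull of the vectors $z(y)$. Any auxiliary variables are allowed. In both models the construction may depend arbitrarily on the instance, but not on $\theta$.

\begin{definition}
\label{def:base}
The \emph{base} of a class of instances in a given model is the infimum of the numbers $b$ such that, for some constant $C$, size $Cb^K(nm)^C$ suffices for every instance in the class.
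\end{definition}

We need two standard facts. The first follows Martin, Rardin and Campbell~\cite{mrc}.

\begin{claim}
\label{cl:flow}
A max-sum circuit of size $s$ gives an exact LP of size at most $2s$.
\end{claim}
\begin{proof}
Put a nonnegative flow on each of the $2s$ wires. The demand of a node is the total flow on its outgoing wires, plus $1$ at the output. At a sum gate, require each incoming flow to equal the demand. At a max gate, require the two incoming flows to add up to the demand. Let $\pi$ list the demands of the entries of $\theta$.

Fix $\theta$. At each gate, demand times value is at least the flow-weighted sum of its two input values. Summing over the gates shows that $\langle\theta,\pi\rangle$ is at most the output. Equality holds if every max gate sends its demand to a best input. So the polytope $\pi(Q)$ and the convex hull of the $z(y)$ have the same maximum in every direction, and they coincide.
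\end{proof}

The second fact is due to Yannakakis~\cite{yan}. Let $\rk M$ be the least number of nonnegative rank-one matrices that sum to $M$.

\begin{claim}
\label{cl:yan}
Suppose that a relaxation of size $s$ satisfies $\min_Q\langle\theta_h,\pi\rangle\ge\alpha$ for a family of vectors $\theta_h$. For any family of labelings $y^x$, the matrix $M(h,x)=\langle\theta_h,z(y^x)\rangle-\alpha$ has $\rk M\le s+1$.
\end{claim}
\begin{proof}
By Farkas' lemma, $\langle\theta_h,\pi\rangle-\alpha$ agrees on $Q$ with a nonnegative combination of the $s$ slacks and the constant $1$. Evaluate this identity at a fixed preimage of each $z(y^x)$.
\end{proof}

\section{Algorithms for Exact Messages}
\label{sec:upper}

Our algorithms cut the tree into a constant number of pieces, each of which affects few properties. They then sweep over the pieces in a suitable order. Cutting a tree in this way to avoid expensive merges is an idea from Steiner tree algorithms~\cite{fuchs}. A path decomposition would also avoid merges, but at a cost of $m^{O(\log n)}$, which is not polynomial when $m$ grows.

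Root the junction tree. We may assume that each clique has at most two children. This can be arranged by inserting copies of cliques that carry no potential and fire nothing, which at most doubles $n$. For a set $P$ of cliques, let $\tau_P\in\V^K$ be the join of the firings in $P$ under the labeling being discussed.

\subsection{Plans and Runs}

A \emph{plan} consists of a set $Z$ of \emph{cut} cliques, compatible local labelings of these cliques, and an ordering of the \emph{pieces}, which are the components left when $Z$ is deleted. There are at most $2|Z|+1$ pieces. Hence at most $(nm+1)^a(2a+1)!$ plans have $|Z|\le a$. Once a plan is fixed, its pieces can be labeled independently.

A \emph{state} is a vector $\sigma\in(\V\cup\{*\})^K$, where $\sigma_p=*$ means that $p$ is \emph{closed}. A \emph{run} of a plan proceeds as follows.
\begin{enumerate}
\item Collect the potentials of the cut cliques and start in the state $\sigma^0=\tau_Z$.
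\item For each piece $P$ in order:
\begin{enumerate}
\item Label $P$ compatibly with the cut cliques and without firing a closed property. Collect its potentials and join $\tau_P$ into the coordinates that are not closed.
\item Close any number of properties, one at a time. Closing $p$ collects $\mu_p(\sigma_p)$ and sets $\sigma_p=*$.
\end{enumerate}
\item Collect $\mu_p(\sigma_p)$ for every property that is not closed.
\end{enumerate}
A closed property never fires again. So every run builds a labeling $y$ and collects exactly $F(y)$.

Let $0<\eta\le1$ and $q=\eta K$. For a set $S$ of states, call a run \emph{$(q,S)$-bounded} if all its states lie in $S$ and each execution of step 2(a) changes at most $q$ coordinates. Put
\begin{equation}
\label{eq:delta}
\Delta=\sum_{j\le q}\binom Kj(R+1)^j\le\left(\frac{e(R+1)}{\eta}\right)^{\eta K}.
\end{equation}
The $K$-th root of the right side tends to $1$ as $\eta\to0$.

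\begin{claim}
\label{cl:run}
The best score of a $(q,S)$-bounded run of a given plan can be computed with $O\big(|S|\,n\,(m^2\Delta^2+K)\big)$ gates.
\end{claim}
\begin{proof}
Fix a piece $P$ and a state $\sigma\in S$. Discard the local labelings that fire a closed property or disagree with an adjacent cut clique, and then ignore the closed coordinates. For $c\in P$, let $I(c,y_c,\sigma')$ be the best potential of a labeling of the subtree of $P$ at $c$ that uses $y_c$ and whose firings $\tau$ satisfy $\sigma\vee\tau=\sigma'$. Infeasible entries are omitted.

We have $\sigma\vee(\tau\vee\tau')=(\sigma\vee\tau)\vee(\sigma\vee\tau')$, so these tables can be computed bottom-up, merging one child at a time. A coordinate that has risen above its value in $\sigma$ never returns to it. We therefore need only the at most $\Delta$ vectors $\sigma'$ that differ from $\sigma$ in at most $q$ places. Each merge takes $O(m^2\Delta^2)$ gates.

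The table at the root of $P$ gives the best weight of every permitted transition out of $\sigma$. Now sweep over the pieces, keeping the best score for each state of $S$. Step 2(b) takes $O(|S|K)$ gates per piece, if states are handled in increasing number of closed coordinates. Step 3 takes another $O(|S|K)$ gates.
\end{proof}

Each circuit below takes the maximum of these values over a family of plans. Its output is always the score of some labeling. To prove it exact, we need only show that every labeling is built by some bounded run.

\subsection{Unrestricted Properties}

\begin{theorem}
\label{th:upgen}
For every $R\ge2$ and $\epsilon>0$ there is a constant $C$ such that every instance has a max-sum circuit of size at most $C(R+2+\epsilon)^K(nm)^C$.
\end{theorem}
\begin{proof}
Use $S=\V^K$, so that nothing is ever closed, and use all plans with $|Z|\le2/\eta$. For small enough $\eta$, Claim~\ref{cl:run} and (\ref{eq:delta}) give the stated size.

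Fix a labeling $y$. We build its plan by removing subtrees. Let $\omega$ be the join of all firings removed so far, initially $(\emptyset,\dots,\emptyset)$. Call a remaining clique \emph{heavy} if joining the firings of its remaining subtree into $\omega$ changes more than $q$ coordinates.

While a heavy clique exists, choose one with no heavy child. Add it to $Z$, list the remaining subtrees of its children as the next pieces, and remove its whole subtree. If anything is left at the end, list it as the last piece. Each round raises $\sum_p\hgt(\omega_p)\le2K$ by more than $q$, so $|Z|\le2/\eta$.

Consider a piece $P$ and the value of $\omega$ when $P$ was listed. When the run reaches $P$, its state $\sigma$ includes the firings of $Z$ and of all earlier pieces. Hence $\sigma\ge\omega$. Coordinate $p$ changes only if $(\tau_P)_p\not\le\sigma_p$, and this implies $(\tau_P)_p\not\le\omega_p$. The root of $P$ was not heavy, so at most $q$ coordinates change.
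\end{proof}

\subsection{Properties that Seldom Repeat}

So far we have not used the freedom to reorder the pieces. The value of a property has to be remembered only between its first and last firings. If there are few firings and the order is random, then at any moment a constant fraction of the properties have either not started or already finished.

\begin{theorem}
\label{th:upd}
For every $R,d\ge2$ and $\epsilon>0$ there is a constant $C$ such that every instance of multiplicity $d$ has a max-sum circuit of size at most
\[
C\big(3(R+1)^{\gamma_d}+\epsilon\big)^K(nm)^C .
\]
\end{theorem}
\begin{proof}
Take an integer $J\ge d$, and put $\delta=d/J$ and $\eta=\delta^2/(3Jd)$. Use all plans with $|Z|\le d/\eta$. Call coordinate $p$ of a state \emph{active} if it equals neither $\sigma^0_p$ nor $*$. Let $S$ consist of the states with at most $(\gamma_d+3\delta)K$ active coordinates. Each coordinate is initial, closed or active, and an active coordinate has $R+1$ possible values. Thus
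\[
|S|\le3^K(R+1)^{(\gamma_d+3\delta)K},
\]
which gives the stated size for large enough $J$.

Fix a labeling $y$. Let the weight of a clique be the number of properties that fire there, so that the total weight is at most $dK$. Repeatedly choose a lowest clique whose remaining subtree has weight more than $q$, add it to $Z$, and remove that subtree. Then $|Z|\le d/\eta$, and every piece $P$ has weight $w_P\le q$. So in any order, each piece changes at most $q$ coordinates.

Assign the pieces independently and uniformly to batches $1,\dots,J$, and process them batch by batch. For $1\le j\le J$, let $W_j$ be the weight of batch $j$. Let $X_j$ count the properties that fire both in a batch before $j$ and in a batch from $j$ onwards.

We have $\Ex W_j\le\delta K$. Put $\xi=(j-1)/J$. A property that fires in $d'$ pieces, where $1\le d'\le d$, is counted by $X_j$ with probability
\[
1-\xi^{d'}-(1-\xi)^{d'}\le1-2^{1-d'}\le\gamma_d .
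\]
Hence $\Ex X_j\le\gamma_dK$.

Moving one piece $P$ to another batch changes each $W_j$ and each $X_j$ by at most $w_P$. By the Efron--Stein inequality, each of these $2J$ variables has variance at most $\sum_Pw_P^2\le\eta dK^2$. By Chebyshev's inequality, each exceeds its mean by more than $\delta K$ with probability at most $1/(3J)$. So some assignment has
\[
X_j+W_j\le(\gamma_d+3\delta)K\qquad\text{for all }j .
\]

Use this assignment, and close each property right after the last piece in which it fires. A property that is active at some moment of batch $j$ either is counted by $X_j$ or fires in batch $j$. Therefore the run stays in $S$.
\end{proof}

The proof uses the bound on firings only for the labeling $y$. On an arbitrary instance, the same circuit thus returns the exact maximum whenever some optimal labeling fires each property at most $d$ times.

The factor $3$ pays for not knowing which properties have started and which have finished. With bounded scope this is known in advance.

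\begin{theorem}
\label{th:upscope}
For every $R,d\ge2$ and $\epsilon>0$ there is a constant $C$ such that every instance of scope $d$ has a max-sum circuit of size at most $C((R+2)^{\gamma_d}+\epsilon)^K(nm)^C$. For $d=2$, the term $R+2$ can be replaced by $R+1$.
\end{theorem}
\begin{proof}
Repeat the previous construction with ``can fire'' in place of ``fires''. The set $Z$, the order of the pieces and the sequence of closings can now be chosen independently of $y$. Only the labelings of $Z$ are enumerated.

Between two pieces, the plan determines coordinate $p$ unless $p$ can fire both in a processed piece and in an unprocessed piece. There are at most $(\gamma_d+3\delta)K$ such properties, and each has at most $R+2$ values. If $d=2$, exactly one clique of such a property has been seen, so its value is not $\bot$.

Let $S$ contain these states, together with those reached from them by changing at most $q$ coordinates and then making some initial part of the prescribed closings. This multiplies the count by $O(K\Delta)$. Claim~\ref{cl:run} completes the proof.
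\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Selector Chains}

We first show that properties let a chain simulate an arbitrary factor graph. Choose $U\subseteq\V$ and an integer $g\ge1$. Put $D=U^g$ and $N=|D|$. Consider $L$ variables with domain $D$, and a family of factors $A\subseteq[L]$ that covers $[L]$.

The \emph{selector chain} has labels $0,1,2$, and its cliques are its edges. It has one segment for each factor $A$. This segment has one position for each $a\in D^A$, preceded by a position fixed to label $0$ and followed by one fixed to label $2$. Inside a segment the allowed transitions are $00,01,12,22$. Consecutive segments are joined by the transition $20$. Each segment thus reads $0\cdots012\cdots2$, and the position labeled $1$ \emph{selects} some $a^A\in D^A$. Labelings correspond exactly to choices $(a^A)_A$. We have $m\le4$ and $n\le\sum_A(N^{|A|}+2)$.

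There are $K=gL$ properties $p_{\ell j}$, for $\ell\in[L]$ and $j\in[g]$. Suppose that the segment of $A$ selects $a$, and let $\ell\in A$.
\begin{itemize}
\item If $a_{\ell j}\in[R]$, then $p_{\ell j}$ fires with this value on the edge labeled $01$.
\item If $a_{\ell j}=\bot$, it fires with value $1$ on the edge labeled $01$, and with value $2$ on the edge labeled $12$.
\end{itemize}
There are no other firings. Hence $p_{\ell j}(y)=\bigvee_{A\ni\ell}a^A_{\ell j}$. For $x\in D^L$, let $y^x$ be the labeling that selects the restriction $x_A$ in every segment.

\begin{claim}
\label{cl:sel}
Let $E_h(x)=\sum_Ae_{h,A}(x_A)$ be a family of functions on $D^L$, each at least $\alpha$ everywhere. If the selector chain has an exact LP of size $s$, then the matrix $M(h,x)=E_h(x)-\alpha$ has $\rk M\le s+1$.
\end{claim}
\begin{proof}
The indicator that a segment selects $a$ is a coordinate of $z(y)$. So
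\[
\Gamma(y)=\sum_A\sum_{\ell\in A}\sum_{j\in[g]}\big(\hgt(p_{\ell j}(y))-\hgt(a^A_{\ell j})\big)
\]
is linear in $z(y)$. Every term is a nonnegative integer, and it vanishes exactly when $a^A_{\ell j}=p_{\ell j}(y)$. Thus $\Gamma(y)=0$ exactly when $y=y^x$ for some $x$.

For large $\lambda$, the linear function $\sum_Ae_{h,A}(a^A)+\lambda\Gamma(y)$ is therefore at least $\alpha$ on all labelings. It equals $E_h(x)$ at $y^x$. Apply Claim~\ref{cl:yan}.
\end{proof}

\subsection{Unrestricted Properties}

Let $h=(h_1,\dots,h_L)$ range over tuples of subsets of $D$, and let $t(h,x)$ be the number of indices $\ell$ with $x_\ell\in h_\ell$. The next matrix is a many-label version of the one used by Fiorini et al.~\cite{fmptw}. Our proof adapts the induction of Kaibel and Weltge~\cite{kw}, giving different weights to the two kinds of projection. Low-rank matrices of nearly full nonnegative rank were constructed earlier, in a different way, in~\cite{ksz}.

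\begin{claim}
\label{cl:disj}
The matrix $M(h,x)=(t(h,x)-1)^2$ satisfies
\[
\rk M\ge\left(\frac{N}{2\log_2N+2}\right)^L .
\]
\end{claim}
\begin{proof}
Call a pair $(h,x)$ \emph{disjoint} if $t(h,x)=0$. Call a rectangle $\mathcal H\times\mathcal X$ \emph{valid} if it has no pair with $t(h,x)=1$. The supports of the terms of a nonnegative decomposition are valid rectangles, and they cover all $(N2^{N-1})^L$ disjoint pairs. Let $r_L$ be the largest number of disjoint pairs in a valid rectangle, so that $r_0=1$. It suffices to prove that
\[
r_L\le2^N(\log_2N+1)\,r_{L-1}.
\]

Fix a valid rectangle, and write $h=(h',H)$ and $x=(x',a)$. For each $H\subseteq D$ and each $a\in D$, the following rectangles on $L-1$ coordinates are valid:
\begin{align*}
\mathcal R_H&=\{h':(h',H)\in\mathcal H\}\times\{x':(x',a')\in\mathcal X\text{ for some }a'\notin H\},\\
\mathcal R_a&=\{h':(h',H')\in\mathcal H\text{ for some }H'\not\ni a\}\times\{x':(x',a)\in\mathcal X\}.
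\end{align*}

Take a disjoint pair $(h',x')$. Suppose that $h'$ has $i\ge1$ extensions $H$ in $\mathcal H$, and that $x'$ has $j\ge1$ extensions $a$ in $\mathcal X$. By validity, none of these sets contains any of these elements. So $i\le2^{N-j}$, and the pair has $ij$ disjoint extensions. Moreover, it lies in $i$ of the rectangles $\mathcal R_H$ and in $j$ of the rectangles $\mathcal R_a$.

Either $j\le\log_2N$ or $i\le2^N/N$. In both cases
\[
ij\le i\log_2N+j\,2^N/N .
\]
Now sum over $(h',x')$. There are $2^N$ rectangles $\mathcal R_H$ and $N$ rectangles $\mathcal R_a$, each with at most $r_{L-1}$ disjoint pairs. This gives the recurrence.
\end{proof}

\begin{theorem}
\label{th:lowgen}
Fix $R\ge2$ and $0<\epsilon<1$. For all large $K$ there is a three-label chain with $K$ properties and $O(K^2)$ cliques for which every exact LP has size at least $(R+2-\epsilon)^K$. Hence the base is exactly $R+2$ in both models, on chains and on general junction trees.
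\end{theorem}
\begin{proof}
Take the selector chain with $U=\V$, $L=\lfloor K/g\rfloor$, and all pairs of variables as factors. Add $K-gL$ properties that never fire. For constant $g$ the chain has $O(K^2)$ cliques.

Expanding the square shows that $(t(h,x)-1)^2$ is a sum of functions of pairs of variables. By Claims~\ref{cl:sel} and~\ref{cl:disj}, an exact LP of size $s$ has
\[
s+1\ge\left(\frac{R+2}{(2g\log_2(R+2)+2)^{1/g}}\right)^{gL}.
\]
Choose $g$ so that the quantity in parentheses is at least $R+2-\epsilon/2$. Since $gL>K-g$, the bound follows for large $K$. The last statement follows from Claim~\ref{cl:flow} and Theorem~\ref{th:upgen}.
\end{proof}

\subsection{Linear Programs and Treewidth}

In the last construction a property can fire $\Theta(K)$ times. To bound the multiplicity, we must put each variable in few factors, so we need a sharp LP bound for graphs other than the complete graph.

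A \emph{$k$-junta} is a function that depends on at most $k$ variables. As in~\cite{clrs,kmr}, we lift a lower bound for sums of nonnegative juntas to one for nonnegative rank. We use the hyperplane separation method (see~\cite{rothvoss}) and the sunflower argument of Erd\H os and Rado~\cite{er}. Sunflowers were used for lifting in other models in~\cite{lmmpz}.

\begin{theorem}
\label{th:lift}
Let $\Sigma_1,\dots,\Sigma_L$ be finite sets and let $k<L$. Suppose that $f:\prod_\ell\Sigma_\ell\to\mathbb R_{\ge0}$ is not a sum of nonnegative $k$-juntas. For a set $D$ of size $N$, let $h$ range over tuples of maps $h_\ell:D\to\Sigma_\ell$, and write $h(x)=(h_\ell(x_\ell))_\ell$ for $x\in D^L$. Then the matrix $M(h,x)=f(h(x))$ has $\rk M\ge cN^{k+1}$, where $c>0$ does not depend on $N$.
\end{theorem}
\begin{proof}
All expectations are over uniform distributions. Sums of nonnegative $k$-juntas form a finitely generated cone. By Farkas' lemma, some function $\zeta$ has $\Ex[\zeta f]<0$ and has nonnegative inner product with this cone. After adding a small constant and rescaling, we may assume the following for some $\kappa>0$: we have $|\zeta|\le1$ and $\Ex[\zeta f]<0$, and the mean of $\zeta$ given any values of at most $k$ variables is at least $\kappa$.

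An \emph{$r$-flower} is a set of $r$ points of $D^L$ that agree on some set of at most $k$ coordinates, called the core, and are pairwise different in every other coordinate. A single point is a $1$-flower.

\emph{Step 1: a set $\mathcal X$ with no $r$-flower has at most $(Lr)^{k+1}N^{L-k-1}$ points.} Suppose that a nonempty subset of $\mathcal X$ agrees on $j\le k$ chosen coordinates. Take a maximal family in it whose members are pairwise different in every other coordinate. This family has fewer than $r$ members, and every point of the subset agrees with one of them in some unchosen coordinate. So at least a $1/(Lr)$ fraction of the subset agrees on $j+1$ coordinates. Start from $\mathcal X$ and apply this $k+1$ times. At most $N^{L-k-1}$ points can remain, which proves the bound.

\emph{Step 2: no rectangle is very negative.} Fix a rectangle $\mathcal H\times\mathcal X$. Partition $\mathcal X$ by repeatedly removing a largest flower. When the first flower of size $r$ is removed, no $(r+1)$-flower remains. So the flowers of size $r$ contain at most $(L(r+1))^{k+1}N^{L-k-1}$ points in total.

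Let $\Phi$ be an $r$-flower and let $h$ be random. Given the values of $h$ at the core, the $r$ variables $\zeta(h(x))$ for $x\in\Phi$ are independent and have mean at least $\kappa$. By Hoeffding's inequality, their sum is negative with probability at most $e^{-\kappa^2r/2}$. The sum is never below $-r$, so
\[
\Ex_h\Big[\mathbf 1_{\mathcal H}(h)\sum_{x\in\Phi}\zeta(h(x))\Big]\ge-re^{-\kappa^2r/2}.
\]
Adding over the flowers gives
\begin{equation}
\label{eq:rect}
\Ex_h\Big[\mathbf 1_{\mathcal H}(h)\sum_{x\in\mathcal X}\zeta(h(x))\Big]\ge-C_0N^{L-k-1},
\end{equation}
where $C_0=\sum_{r\ge1}(L(r+1))^{k+1}e^{-\kappa^2r/2}$ is finite.

\emph{Step 3: counting terms.} Each term of a nonnegative decomposition of $M$ has entries at most $\|f\|_\infty$. So it equals $\|f\|_\infty uv^{\top}$ for some vectors $u,v$ with entries in $[0,1]$. Rounding $u$ and $v$ at independent uniform thresholds writes $uv^{\top}$ as an average of indicators of rectangles. Applying (\ref{eq:rect}) to every term yields
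\[
N^L\,\Ex[\zeta f]=\Ex_h\sum_x\zeta(h(x))M(h,x)\ge-\rk(M)\,\|f\|_\infty\,C_0N^{L-k-1}.
\]
Since $\Ex[\zeta f]<0$, the theorem follows.
\end{proof}

We obtain suitable functions $f$ from parity constraints, following Atserias, Bulatov and Dalmau~\cite{abd}. A \emph{haven of order $k+1$} in a graph $G$ assigns to every set $X$ of at most $k$ vertices a component $\beta(X)$ of $G-X$, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$.

\begin{claim}
\label{cl:parity}
Let $G$ be a graph on $[L]$ with a haven of order $k+1$, where $k\ge2$. There are finite sets $\Sigma_\ell$ and a function $E$ on $\prod_\ell\Sigma_\ell$ such that:
\begin{enumerate}
\item $E$ is a sum of $\{0,1\}$-valued functions on the edges of $G$, and $E\ge1$;
\item for every $\alpha>0$, the function $E-\alpha$ is not a sum of nonnegative $k$-juntas.
\end{enumerate}
\end{claim}
\begin{proof}
Fix $\ell_0\in\beta(\emptyset)$. It is not isolated, because $\beta(\{\ell_0\})\subseteq\beta(\emptyset)$. An element of $\Sigma_\ell$ assigns a bit to each edge at $\ell$, with odd sum if $\ell=\ell_0$ and even sum otherwise. Let $E$ count the edges whose two ends assign different bits. The sum of all assigned bits is odd, so $E\ge1$.

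For $|X|\le k$, pick $v\in\beta(X)$. Choose uniformly an edge set whose set of odd-degree vertices is the symmetric difference of $\{\ell_0\}$ and $\{v\}$. Such sets exist because $v$ and $\ell_0$ are connected. As $v\notin X$, reading off the bits at $X$ gives a distribution $\nu_X$ on $\prod_{\ell\in X}\Sigma_\ell$.

This distribution does not depend on $v$. Indeed, toggling a path inside $\beta(X)$ moves $v$ to any other vertex of $\beta(X)$ and touches no edge at $X$. For $X\subseteq Y$ we can use the same $v\in\beta(Y)$ for both sets, so $\nu_X$ is a marginal of $\nu_Y$.

It follows that a single linear functional $\Lambda$, defined on the span of the $k$-juntas, agrees with expectation under $\nu_X$ on all functions of $X$. To see this, fix a default symbol in each $\Sigma_\ell$. The products of indicators of non-default symbols on at most $k$ distinct variables form a basis of the span. Define $\Lambda$ on each product by the distribution on its variables. A function of $X$ expands into products over subsets of $X$, and the marginals are consistent.

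Now $\Lambda(1)=1$, and $\Lambda$ is nonnegative on nonnegative $k$-juntas. Since $k\ge2$, we also have $\Lambda(E)=0$. Thus $\Lambda(E-\alpha)<0$.
\end{proof}

As an aside, these two statements determine the LP size of ordinary pairwise MRFs on a fixed graph. The same exponent is known for monotone arithmetic circuits~\cite{kpr}, and LPs for two labels are studied in~\cite{afhms}. We are not aware of an earlier proof of the following bound.

\begin{corollary}
Let $G$ be a fixed graph of treewidth $k\ge2$. The smallest exact LP for the marginal polytope of pairwise MRFs on $G$ with $N$ labels has size $\Theta(N^{k+1})$.
\end{corollary}
\begin{proof}
The junction tree LP gives the upper bound. A graph of treewidth at least $k$ has a haven of order $k+1$~\cite{st}. Each function $x\mapsto E(h(x))$ is a pairwise energy on $G$ and is at least $1$. Apply Theorem~\ref{th:lift} to $E-1$, and then Claim~\ref{cl:yan}, whose proof holds for any polytope.
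\end{proof}

\subsection{Properties that Seldom Repeat}

We now show that the exponent $\gamma_d$ is tight. For $d=2$ the graph below is the line graph of a complete graph, whose treewidth was determined by Harvey and Wood~\cite{hw}.

\begin{theorem}
\label{th:lowd}
Let $R,d\ge2$. For exact LPs, the base of three-label chains of multiplicity $d$ is at least $(R+1)^{\gamma_d}$. The same bound holds for instances of scope $d$ with an unrestricted number of labels.
\end{theorem}
\begin{proof}
Fix $B\ge2d$. The variables are the $L=\binom Bd$ subsets of $[B]$ of size $d$. For each $i\in[B]$ there is a factor consisting of the $dL/B$ subsets that contain $i$. Let $G$ join two subsets when they intersect, so that every edge of $G$ lies in a factor. Put $k=\lceil\gamma_dL\rceil-1$. Since $L\ge6$, we have $k\ge2$.

We construct a haven of order $k+1$. If $|X|\le k$, then more than $2^{1-d}L$ subsets remain in $G-X$. The components of $G-X$ have disjoint unions $T_1,T_2,\ldots\subseteq[B]$. If all of these had size at most $B/2$, the number of remaining subsets would be at most
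\[
\sum_i\binom{|T_i|}d\le L\sum_i\left(\frac{|T_i|}B\right)^d\le2^{1-d}L .
\]
So exactly one component has a union of size more than $B/2$. Call it $\beta(X)$. For $X\subseteq Y$, the component of $G-X$ that contains $\beta(Y)$ also has such a union, so it is $\beta(X)$.

Take the selector chain with $U=[R]\cup\{\emptyset\}$, so that $N=(R+1)^g$ and $K=gL$. Each variable lies in $d$ factors and $\bot\notin U$, so the multiplicity is $d$. Let $E$ be given by Claim~\ref{cl:parity}. Apply Claim~\ref{cl:sel} with $E_h(x)=E(h(x))$ and $\alpha=1$, and apply Theorem~\ref{th:lift} to $E-1$. Every exact LP of size $s$ then satisfies
\[
s+1\ge cN^{k+1}\ge c\,(R+1)^{\gamma_dK},
\]
where $c$ does not depend on $g$. The chain has $n\le B((R+1)^{dK/B}+2)$ cliques.

Suppose that size $Cb^K(nm)^C$ always suffices. Letting $g\to\infty$ gives $b\ge(R+1)^{\gamma_d-Cd/B}$. Letting $B\to\infty$ proves the first statement.

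For the second, replace the segment of each factor $A$ by a single vertex with label set $D^A$. This vertex forms a clique by itself, and $p_{\ell j}$ takes the local value $a_{\ell j}$ there for $\ell\in A$. The instance has scope $d$ and $nm=B(R+1)^{dK/B}$. The proof of Claim~\ref{cl:sel} and the rest of the argument are unchanged.
\end{proof}

\subsection{Approximate Relaxations}

Finally, we show that a constant-factor approximation does not improve the power of $R$. View $\langle\theta,z(y)\rangle$ as an energy to be minimized. Call a relaxation \emph{$\rho$-approximate} if
\[
\min_Q\langle\theta,\pi\rangle\ge\frac1\rho\min_y\langle\theta,z(y)\rangle\qquad\text{for all }\theta\ge0 .
\]

\begin{theorem}
\label{th:approx}
Fix $R,d\ge2$ and $\rho\ge1$. For $\rho$-approximate relaxations, the base of three-label chains of multiplicity $d$ is at least $R^{\gamma_d}$. With unrestricted multiplicity it is at least $R$.
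\end{theorem}
\begin{proof}
Use the chain of Theorem~\ref{th:lowd} with $U=[R]$. For each $h$, charge every edge term of $E(h(\cdot))$ to one segment that contains both its variables. Also charge $1$ for every property with value $\bot$. This defines a vector $\theta_h\ge0$.

The labeling $y^x$ has energy $E(h(x))\ge1$. Every other labeling has a conflicting property, so it too has energy at least $1$. By Claim~\ref{cl:yan}, a $\rho$-approximate relaxation of size $s$ gives the matrix $E(h(x))-1/\rho$ nonnegative rank at most $s+1$. By Claim~\ref{cl:parity} and Theorem~\ref{th:lift}, $s+1\ge cR^{\gamma_dK}$. Conclude as in Theorem~\ref{th:lowd}. For the last statement, let $d\to\infty$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

For max-sum circuits and exact LPs, each unrestricted decomposable property with $R\ge2$ values multiplies the optimal worst-case size by $R+2$, in the sense of Definition~\ref{def:base}. The recursion of Gupta, Sarawagi and Diwan attains this base on chains, and a different schedule approaches it on all junction trees. Real savings come from limited repetition. With at most $d$ firings per property the base is $\Theta(R^{1-2^{1-d}})$, and a random order of the pieces attains this power.

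\subsection*{Future directions}

Three gaps remain. First, for bounded multiplicity we have determined the base only within a factor of $3$. Second, the hard instances for bounded multiplicity have size $2^{\epsilon K}$ for small $\epsilon$, and we do not know whether instances of polynomial size give the same bound. Third, the polynomial factors in Section~\ref{sec:upper} have large degree, and we have not implemented the algorithms. It would be useful to know whether the savings from limited repetition can be obtained in time linear in the length of the chain.

\end{document}
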